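# When Does Consistency Certify Generalization in Federated Learning? Tight Bounds for Non-convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), local models that stay close together are widely believed to yield a global model that generalizes. For non-convex losses this belief rests on stability bounds, which need vanishing learning rates and can remain vacuous when the local models agree. We determine what the divergence $\Delta^t$ between local models can certify. Consider a linear input layer followed by an arbitrary bounded Lipschitz loss, and let $r$ be the number of directions of that layer which one client can move. We prove that *FedAvg* with full participation generalizes like a model with $r+\sqrt r\sum_t\sqrt{\Delta^t}$ parameters, up to logarithms. The learning rates, the numbers of rounds and local steps, and the heterogeneity are unrestricted. The input dimension does not appear, and the norm of the layer enters only through a logarithm. The result extends to partial participation, to relaxed initialization, and to networks of any width with norm-bounded upper layers. A lower bound for *FedAvg* matches both terms up to logarithms. It also shows that, under smoothness alone, no positive level of divergence is small enough to certify generalization.

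## 1 Introduction

In FL, clients train on private data and a server periodically averages their models (McMahan et al., 2017). The local models separate between communications. Many algorithms are designed to limit this separation, and improved consistency is often offered as the reason for their better test accuracy.

Sun, Shen and Tao (2023) and Shen, Sun and Tao (2026) made this explanation explicit. They introduced *FedInit*, measured inconsistency by a divergence term $\Delta^t$, and argued that this term mainly affects generalization. Their analysis uses algorithmic stability, which allows a perturbation to grow exponentially in the sum of the learning rates. The learning rates must therefore vanish, and the bounds retain a stability term that does not depend on $\Delta^t$. The basic question is left open. If the clients agree throughout a long non-convex run, must the model generalize, and how much agreement is needed?

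**Motivation.** The obstacle is that clients can overfit together. A tiny early disagreement can write the training set into the global model, after which all clients amplify the same pattern. However, an input layer limits this cooperation, because a client can move it only within the span of its own inputs. If the clients' contributions to this layer are similar, the layer must be close to a subspace spanned by the inputs of a few clients. This is true however unstable the dynamics are.

Specifically, suppose that $C$ clients hold $S$ examples each and that the input layer has $q$ outputs. For *FedAvg* with full participation and a fixed 1-Lipschitz loss on top of this layer, we prove that the generalization error satisfies

$$
|\mathcal E_G|\le\widetilde{\mathcal O}\Bigg(\sqrt{\frac qC+\frac{\sqrt q}{C\sqrt S}\sum_{t=1}^T\sqrt{\Delta^t}}\Bigg),
$$

and that neither term can be improved by more than logarithmic factors.

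Our contributions are the following.

- We prove a generalization certificate that can be computed from the uploaded models (Theorems 1–3). To our knowledge, it is the first non-convex bound in terms of client divergence that needs neither injected noise nor small learning rates.
- We derive two guarantees for constant learning rates. One grows as the square root of the total step size. The other, under interpolation, does not grow with the number of rounds (Theorems 4 and 5).
- We prove a matching lower bound with smooth losses and identically distributed clients (Theorem 6). It shows that a structural assumption such as ours is unavoidable.

## 2 Related Work

**Consistency in FL.** *SCAFFOLD* (Karimireddy et al., 2020), *FedDyn* (Acar et al., 2021) and *FedCM* (Xu et al., 2021) reduce drift by changing the local updates, while *FedInit* changes the starting point. Theorem 3 of Sun, Shen and Tao (2023) is the closest earlier result. It contains $\sum_t\sqrt{\Delta^t}$, but adds it to a stability term and requires a learning rate of order $1/(KT)$. Shen, Sun and Tao (2026) revise that analysis and add interpolation assumptions; see also Sun and Tao (2026). Sun, Niu and Wei (2024) relate stability to heterogeneity. These analyses build on Hardt, Recht and Singer (2016).

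**Generalization from Agreement.** In centralized learning, agreement between gradients has been studied through gradient diversity (Yin et al., 2018) and coherent gradients (Chatterjee and Zielinski, 2022), again by stability. Information-theoretic bounds depend on gradient dispersion without exponential growth. They need injected noise (Negrea et al., 2019) or extra terms for the sensitivity to Gaussian perturbations (Neu et al., 2021).

**Uniform Convergence.** Norm-based bounds charge the squared distance travelled by a layer (Bartlett, 1998; Bartlett and Mendelson, 2002; Bartlett, Foster and Telgarsky, 2017). We charge the first power of the disagreement about that movement. Our proof uses several known tools:

- Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone and Warmuth, 1986), and proximity to a compressed model (Suzuki, Abe and Nishimura, 2020);
- perceptron covers (Zhang, 2002) and the composition of two covering estimates (Williamson, Smola and Schölkopf, 2001);
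- symmetrization for data-dependent classes (Cannon et al., 2002);
- optimistic rates for losses with a Lipschitz square root (Srebro, Sridharan and Tewari, 2010; Zhou et al., 2023).

The new step is that consistency itself produces the compression. Our lower bound combines the majority attack of adaptive data analysis (Blum and Hardt, 2015) with the idea of storing the sample in a small perturbation of the iterate (Amir, Koren and Livni, 2021).

## 3 Methodology

### 3.1 Preliminaries

Table 1 lists the main symbols. Unmarked norms are Euclidean. The letters $c,c'$ denote positive absolute constants that may change between occurrences.

**Table 1: Notation.**

| Symbol | Definition |
|---|---|
| $C$, $N$ | numbers of clients and of active clients, $C\ge2$ |
| $S$, $n=CS$ | examples per client and in total |
| $K$, $T$ | numbers of local steps and of rounds |
| $\Delta^t$ | divergence term at round $t$ |
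| $U_i$, $\rho$ | contribution of client $i$ and spread of the contributions |
| $r$ | number of directions available to one client |

Client $i$ holds a set $\mathcal S_i$ of $S$ examples drawn from an arbitrary distribution $\mathcal D_i$. All examples are independent, and the initial model $w^0$ is fixed in advance. Let $f_i$ be the average of the loss $f(\cdot\,;z)$ over $\mathcal S_i$. The empirical and population risks are

$$
f(w)=\frac1C\sum_i f_i(w),\qquad F(w)=\frac1C\sum_i\mathbb E_{z\sim\mathcal D_i}f(w;z).
$$

### 3.2 Relaxed Initialization and Client Contributions

**Algorithm 1 (*FedInit*; Sun, Shen and Tao, 2023).** Set $y_i^0=w^0$ for every client, and write $e_i^t=y_i^t-w^t$. For $t=0,\dots,T-1$:

1. Draw a set $\mathcal N_t$ of $N$ clients uniformly and independently of the past.
2. Each $i\in\mathcal N_t$ starts from $w^t-\beta e_i^t$ and takes $K$ stochastic gradient steps on its data, with total displacement $d_i^t$. It stores $y_i^{t+1}=w^t-\beta e_i^t+d_i^t$. The other clients keep $y_i^{t+1}=y_i^t$.
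3. Set $w^{t+1}=\frac1N\sum_{i\in\mathcal N_t}y_i^{t+1}$.

The choice $\beta=0$ is *FedAvg*. The divergence term is $\Delta^t=\frac1C\sum_i\mathbb E\|e_i^t\|^2$.

We attribute the final model to the clients that moved it. Assume $\beta(C-N)\ne N$, and define

$$
\gamma=\frac{N}{N-\beta(C-N)},\qquad
U_i=\frac{\gamma C}{N}\sum_{t:\,i\in\mathcal N_t}d_i^t,\qquad
\xi=\frac{\gamma\beta}{N}\sum_{i=1}^C e_i^T .
$$

Appendix B.1 proves that every run satisfies

$$
w^T-w^0=\frac1C\sum_iU_i+\xi, \tag{1}
$$

$$
U_i=\frac{\gamma C}{N}\Big(w^T-w^0+e_i^T+(1+\beta)\sum_{t:\,i\in\mathcal N_t}e_i^t\Big). \tag{2}
$$

Thus the contributions differ only through the local offsets $e_i^t$. If $\beta=0$ or $N=C$, then $\gamma=1$ and $\xi=0$.

## 4 Theoretical Analysis

We first fix the error measure and the assumptions. We then state the certificate, express it through $\Delta^t$, and show that it is tight. All proofs are in the appendices.

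### 4.1 Generalization Error

The generalization error is $\mathcal E_G=\mathbb E[F(w^T)-f(w^T)]$. We bound the finer quantity

$$
\Gamma(w)=\big(\sqrt{F(w)}-\sqrt{f(w)}\big)^2 .
$$

It satisfies $|F-f|\le2\sqrt{f\,\Gamma}+\Gamma$ and $F\le2f+2\Gamma$. A bound on $\Gamma$ therefore gives a square-root rate in general and a fast rate when the training loss is small.

### 4.2 Assumptions

**Assumption 1 (Linear input layer).** The model is $w=(u,v)\in\mathbb R^d\times\mathbb R^p$, and
$$f(w;z)=\ell(A_zu,v;z)\in[0,1].$$
The matrix $A_z\in\mathbb R^{q\times d}$ depends only on $z$, and its rows have norm at most one.

For a dense first layer with $q$ units and an input $\|x\|\le1$, the vector $A_zu$ lists the pre-activations and $v$ holds the remaining parameters. Embedding tables, matrix factorization and trainable heads on frozen features have the same form. We call the rows of $A_z$, for $z$ in the training set, the *training rows*.

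**Assumption 2 (Lipschitz continuity).** A set $\mathcal W=\{u:\|u-u^0\|\le B\}\times\mathcal V$ is fixed in advance, where $\mathcal V$ has diameter at most $B$. For every $z$ and $v\in\mathcal V$, the map $a\mapsto\sqrt{\ell(a,v;z)}$ is $G$-Lipschitz on $(\mathbb R^q,\|\cdot\|_\infty)$. On $\mathcal W$, the function $\sqrt{f(w;z)}$ is $H$-Lipschitz in $v$.

If $\ell$ itself is Lipschitz, the assumption holds for $(1+\ell)/2$, whose generalization error is half that of $\ell$. The constants $B$ and $H$ enter only through

$$
\iota=\log\big(4nq(2+GB+HB)\big).
$$

We assume no convexity, no bound on heterogeneity and, except in Theorem 5, no smoothness.

### 4.3 Generalization Analysis

**Definition 1.** For an integer $r\ge1$, an *$r$-decomposition* of $w=(u,v)$ is an identity
$$u-u^0=\bar U+\xi,\qquad \bar U=\frac1{C'}\sum_{i=1}^{C'}U_i,$$
with any number $C'$ of terms, in which each $U_i$ lies in the span of at most $r$ training rows. Its *spread* is $\rho=\frac1{C'}\sum_i\|U_i-\bar U\|$.

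A gradient with respect to $u$ has the form $A_z^\top\zeta$. Hence the $u$-block of (1) is an $r$-decomposition whenever each client's rows span at most $r$ dimensions. The value $r=qS$ is always valid.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, the following holds for every $w\in\mathcal W$, every $r$ and every $r$-decomposition of $w$:

$$
\Gamma(w)\le\frac cn\Big[\iota^3\big(p+r+G\rho\sqrt r+G^2\|\xi\|^2\big)+\log\frac1\delta\Big].
$$

**Remark 1.** The statement is uniform, so the learning rates and the stopping time may depend on the data. It applies to any method whose total movement is a linear combination of sample gradients. Treating each example as a client gives a rigorous form of the coherent-gradients principle for centralized training.

**Remark 2.** A norm-based bound has $G^2\|u-u^0\|^2$ in place of $r+G\rho\sqrt r$. In Theorem 1, movement on which all clients agree costs $r$, up to logarithms, regardless of its length. Even when the spread is comparable to the distance travelled, the dependence on that distance drops from quadratic to linear.

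Theorem 1 allows any function above the input layer, and it pays for this through $p$ and $q$. For standard networks both costs can be replaced by the norms of the upper layers.

Consider inputs $\|x\|\le1$ and $q$ first-layer units $\sigma(\langle u_j,x\rangle)$ with $\|u_j-u_j^0\|\le B$, where $\sigma$ is 1-Lipschitz with values in $[-1,1]$. In layer $l=2,\dots,P$, every unit has incoming weights of $\ell_1$ norm at most $B_l$, where $B_l\ge\frac12$. Each such layer uses a fixed 1-Lipschitz activation that vanishes at zero. The output is scalar, and the loss is 1-Lipschitz in the output with values in $[0,1]$. Put $\Pi=\prod_{l=2}^P(2B_l)$, and take $G=1$, $H=0$ in $\iota$.

**Theorem 2.** With probability at least $1-\delta$, the following holds for all such networks. Suppose every first-layer unit has an $S$-decomposition, with the inputs as rows, whose spread is at most $\rho$ and whose residual has norm at most $\xi_0$. Then

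$$
F(w)-f(w)\le c\,\Pi\,\iota^{3/2}\sqrt{\frac1C+\frac{\rho}{C\sqrt S}+\frac{\xi_0^2}{n}}+c\sqrt{\frac{\log(1/\delta)}{n}} .
$$

**Remark 3.** All layers may be trained, and the number of parameters may far exceed $n$. The first-layer width enters only through $\iota$, and the other widths do not enter.

### 4.4 Divergence Term $\Delta^t$

Define the accumulated divergence and a final-round term by

$$
\Lambda=|\gamma|\Big(|1+\beta|\sum_{t=1}^{T-1}\sqrt{\Delta^t}+\frac CN\sqrt{\Delta^T}\Big),\qquad
\Xi=\Big(\frac{\gamma\beta C}{N}\Big)^2\Delta^T\,\mathbf 1\{N<C\}.
$$

For *FedAvg* with full participation, $\Lambda=\sum_{t=1}^T\sqrt{\Delta^t}$ and $\Xi=0$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let each client's rows span at most $r$ dimensions almost surely. Run Algorithm 1 with any learning rates, any $K,T,N$ and any $\beta$ with $\beta(C-N)\neq N$. If $w^T\in\mathcal W$ almost surely, then

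$$
\mathbb E\,\Gamma(w^T)\le\bar\Gamma:=\frac{c\,\iota^3}{n}\big(p+r+G\Lambda\sqrt r+G^2\Xi\big),
\qquad
|\mathcal E_G|\le2\sqrt{\mathbb Ef(w^T)\,\bar\Gamma}+\bar\Gamma .
$$

If instead $w^T$ is almost surely a network of the class in Theorem 2, then

$$
\mathcal E_G\le c\,\Pi\,\iota^{3/2}\sqrt{\frac1C+\frac{\Lambda}{C\sqrt S}+\frac{\Xi}{n}} .
$$

**Remark 4.** The factor $1+\beta$ matters when values of $\beta$ are compared. With full participation, $e_i^{t+1}=-\beta e_i^t+d_i^t-\bar d^t$, where $\bar d^t$ is the mean displacement. If $d_i^t-\bar d^t$ is constant in time and $|\beta|<1$, then $e_i^t$ converges to that constant divided by $1+\beta$. Relaxation then lowers $\Delta^t$ but leaves the growth of $\Lambda$ unchanged. To improve the certificate, it must make the displacements themselves more alike.

The next two results bound the spread before training.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\beta=0$ or $N=C$. Let $\tau$ be the sum of the learning rates over all $KT$ steps, and suppose all iterates stay in $\mathcal W$. With probability at least $1-\delta$,

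$$
\Gamma(w^T)\le\frac cn\Big[\iota^3(p+1+G^2\tau)+\log\frac1\delta\Big].
$$

**Remark 5.** The bound is informative until $\tau$ is nearly of order $n$, which is the range that Hardt, Recht and Singer (2016) obtain for convex losses. Combining $\|u^T-u^0\|\le2G\tau$ with a norm-based bound reaches only $\tau\approx\sqrt n$. A descent inequality would improve the latter, but local training with large steps need not satisfy one.

**Theorem 5.** Let Assumptions 1 and 2 hold, let each $f_i$ be $L$-smooth, and put $f^\star=\inf f$. Run Algorithm 1 with $N=C$, $|\beta|\le\frac12$, full local gradients and a constant rate $\eta\le1/(32bKL)$, where $b\ge1$. With probability at least $1-\delta$, the following holds for all $T$. If $w^T\in\mathcal W$ and, for all $i$ and $t<T$,

$$
\|\nabla f_i(w^t)\|\le b\|\nabla f(w^t)\|,\qquad \mu\big(f(w^t)-f^\star\big)\le\|\nabla f(w^t)\|^2,
$$

then

$$
F(w^T)\le2f^\star+2e^{-3\mu\eta KT/4}+\frac cn\Big[\iota^3\big(p+r+Gb\sqrt{r/\mu}\big)+\log\frac1\delta\Big],
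$$

where $r$ is as in Theorem 3.

**Remark 6.** These are the global interpolation and PŁ conditions of Shen, Sun and Tao (2026), required only along the observed run. The proof also gives $\|w^T-w^0\|\le4/\sqrt\mu$, so $B$ need not grow with $T$. The dependence on the PŁ constant is $\mu^{-1/2}$. Stability bounds under the PŁ condition have $\mu^{-1}$, although they do not need Assumption 1 (Charles and Papailiopoulos, 2018; Lei and Ying, 2021).

### 4.5 Lower Bound

**Theorem 6.** Let $C\ge2$, $S\ge1$, $\Lambda_0>0$ and $\eta\in(0,\frac12]$. Let $q$ be odd and $r=qS$. There exist $K$, $T$, a loss, and one distribution shared by all clients, with the following properties.

1. Assumptions 1 and 2 hold with $p=1$, $G,H\le c$ and $B\le\sqrt r+\Lambda_0$. Every $f(\cdot\,;z)$ is $c$-smooth and $c$-Lipschitz.
2. *FedAvg* with full participation, full local gradients and rate $\eta$ stays in $\mathcal W$ and has $\sum_{t=1}^T\sqrt{\Delta^t}\le\Lambda_0$.
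3. Its generalization error satisfies
$$
\mathcal E_G\ge c'\min\Bigg\{1,\sqrt{\frac{r+\Lambda_0\sqrt r}{\lambda n}}\Bigg\}.
$$

Here $\lambda=1$ if $\Lambda_0\ge40\sqrt r$, and $\lambda=\min\{S,\log(e+16rC^3/\Lambda_0^2)\}$ otherwise.

**Remark 7.** Theorems 3 and 6 agree up to logarithms in $C$, $S$, $q$ and the accumulated divergence. In this class, consistency certifies generalization precisely when the number of clients is large compared with both $q$ and $\Lambda\sqrt{q/S}$.

**Remark 8.** Take $q\ge n$. Since $\lambda\le S$, we get $\mathcal E_G\ge c'$ for every $\Lambda_0>0$ and every sample size. For bounded, smooth and Lipschitz losses in general, no bound depending only on $C$, $S$ and a positive divergence budget can therefore tend to zero.

**Table 2: Non-convex generalization bounds.** Logarithms and Lipschitz constants are omitted, with $p=\mathcal O(1)$ and $\Xi=0$.

| Result | Learning rates | Generalization error |
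|---|---|---|
| Shen, Sun and Tao (2026), Theorem 5 | $c/t$ | $(NKT)^{cKL/(1+cKL)}/n$ |
| Norm-based bounds | any | $\Vert u^T-u^0\Vert/\sqrt n$ |
| Theorem 3 | any | $\sqrt{(r+\Lambda\sqrt r)/n}$ |
| Theorem 3, networks | any | $\Pi\sqrt{1/C+\Lambda/(C\sqrt S)}$ |
| Theorem 4 | any | $\sqrt{(1+\tau)/n}$ |
| Theorem 6, lower bound | constant | $\min\{1,\sqrt{(r+\Lambda\sqrt r)/n}\}$ |

**Discussion.** The certificate uses consistency only in the input layer. Other layers are charged by their parameter count or their norms, so we do not claim numerically useful bounds for large convolutional networks. Stability bounds do not need Assumption 1 and can be smaller on short runs. Our lower bound uses $\beta=0$ and many local steps. It leaves open whether the term $r$ can be reduced when $K$ is small.

## 5 Conclusion

For models with a linear input layer, agreement between clients forces the trained layer close to the span of a few clients' inputs. This gives a non-convex generalization bound in terms of the divergence, with no restriction on the learning rates or the length of training. The bound is tight up to logarithms, and smoothness alone supports no such certificate. Extending it to the consistency of hidden layers is a natural next step.

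## Appendix A. Proof of Generalization

### A.1 Some Notations

For a list $Z$ of examples and an integer $Q\ge1$, let $\mathcal W_Q(Z)$ be the set of $w\in\mathcal W$ such that $u-u^0$ is within distance $\sqrt Q/G$ of the span of at most $Q$ rows of the matrices $A_z$, $z\in Z$. This set grows with $Z$ and does not depend on the order of $Z$.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. We use three standard facts.

- *Hoeffding's inequality.* For $h\in\mathbb R^n$, $\Pr\big(|\langle\varepsilon,h\rangle|>\|h\|\sqrt{2s}\big)\le2e^{-s}$.
- *Bounded differences.* If changing one sign changes $\Phi(\varepsilon)$ by at most $2/n$, then $\Pr\big(\Phi>\mathbb E\Phi+\sqrt{2s/n}\big)\le e^{-s}$.
- *Contraction* (Ledoux and Talagrand, 1991). Applying a 1-Lipschitz map to each coordinate of the vectors in a set $\mathcal H$ does not increase $\mathfrak R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\langle\varepsilon,h\rangle/n$.

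### A.2 Some Important Lemmas

**Lemma 1 (Consistency gives compression).** If $w\in\mathcal W$ has an $r$-decomposition with spread $\rho$ and residual $\xi$, then $w\in\mathcal W_Q(\mathcal S)$, where $\mathcal S$ is the training set and
$$Q=\big\lceil r+128G\rho\sqrt r+2G^2\|\xi\|^2\big\rceil .$$

*Proof.* If $\rho=0$, then $\bar U=U_1$ and the claim is immediate. Otherwise put $E_i=U_i-\bar U$ and
$$\omega_i=\frac{2\rho}{\|E_i\|+\rho}\in(0,2].$$
The numbers $1/(C'\omega_i)$ sum to one. An index $I$ drawn from this distribution satisfies
$$\mathbb E\omega_I=1,\qquad \mathbb E[\omega_IE_I]=0,\qquad \|\omega_IE_I\|\le2\rho .$$

Take $m=\lceil G\rho/\sqrt r\rceil$ independent copies, and set $X=\frac1m\sum_s\omega_{I_s}$ and $Y=\frac1m\sum_s\omega_{I_s}E_{I_s}$. Since $X\le2$ has mean one, $\Pr(X\ge\frac12)\ge\frac13$. Since $\mathbb E\|Y\|^2\le4\rho^2/m$, we have $\Pr(\|Y\|>4\rho/\sqrt m)\le\frac14$. So some outcome has $X\ge\frac12$ and $\|Y\|\le4\rho/\sqrt m$. For that outcome,

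$$
\frac1{mX}\sum_s\omega_{I_s}U_{I_s}=\bar U+\frac YX .
$$

The left side lies in the span of at most $mr\le r+G\rho\sqrt r$ training rows. Its distance to $u-u^0$ is at most $8\rho/\sqrt m+\|\xi\|$. The square of this distance, multiplied by $G^2$, is at most $128G\rho\sqrt r+2G^2\|\xi\|^2$. ∎

**Lemma 2 (Covering).** Let $Z$ contain $2n$ examples and let $\frac1{2n}\le\epsilon\le1$. The vectors $\big(\sqrt{f(w;z)}\big)_{z\in Z}$, for $w\in\mathcal W_Q(Z)$, have an $\epsilon$-cover in $\ell_\infty$ of log-cardinality at most $c\,\iota\,(p+Q)/\epsilon^2$.

*Proof.* There are at most $(2nq+1)^Q$ choices of the spanning rows. Fix one and write $u-u^0=a+b$, where $a$ is the projection onto their span. Then $\|a\|\le B$ and $\|b\|\le\sqrt Q/G$. Put $\kappa=\epsilon/(3G)$ and make three replacements in order.

First, replace $v$ by a point of an $\epsilon/(3H)$-net inside $\mathcal V$, of size at most $(1+6HB/\epsilon)^p$.

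Second, replace $a$ by a point of a $\kappa$-net of the radius-$B$ ball in the span, of size at most $(1+6GB/\epsilon)^Q$.

Third, replace $b$ by a vector $b'$ built as follows. Start from $b'=0$. While some row $x$ has $|\langle x,b-b'\rangle|>\kappa$, add $\pm\kappa x$ to $b'$, with the sign of this inner product. Each update lowers $\|b-b'\|^2$ by more than $\kappa^2$. There are at most $9Q/\epsilon^2$ updates, and hence at most $(4nq+1)^{9Q/\epsilon^2}$ possible results.

Each replacement changes $\sqrt{f(w;z)}$ by at most $\epsilon/3$ for all $z\in Z$. Multiplying the counts proves the lemma. ∎

**Lemma 3 (Chaining).** Fix a list $Z$ of $2n$ examples and $n$ of its members $z_1,\dots,z_n$. With probability at least $1-\delta$ over the signs, every $w\in\mathcal W_Q(Z)$ satisfies

$$
\Big|\sum_j\varepsilon_jf(w;z_j)\Big|\le\theta(Q,\delta)\Big(\sum_jf(w;z_j)\Big)^{1/2},
$$

where $\theta(Q,\delta)=c\big(\iota^{3/2}\sqrt{p+Q}+\sqrt{\log(1/\delta)}\big)$.

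*Proof.* Let $g=\big(\sqrt{f(w;z_j)}\big)_j$ and $l_1=\lceil\log_2n\rceil$. Operations on vectors are coordinatewise. For $1\le l\le l_1$, let $\tilde g_l$ approximate $g$ in the cover of Lemma 2 at scale $2^{-l}$. Set $g_l=(\tilde g_l-2^{-l})_+$ and $g_0=0$. Then $0\le g_l\le g$ and $g-g_l\le2^{1-l}$. Consequently

$$
h_l:=g_l^2-g_{l-1}^2\quad\text{satisfies}\quad\|h_l\|\le2^{3-l}\|g\| .
$$

As $w$ varies, $h_l$ ranges over a set of log-cardinality $m_l\le c\,\iota\,(p+Q)4^l$. Apply Hoeffding's inequality to all members of this set with $s_l=m_l+l+\log(2/\delta)$. The total failure probability over all levels is at most $\delta$. Otherwise,

$$
|\langle\varepsilon,g_{l_1}^2\rangle|\le\|g\|\sum_{l=1}^{l_1}2^{3-l}\sqrt{2s_l}
\le c\|g\|\Big(l_1\sqrt{\iota(p+Q)}+\sqrt{\log(1/\delta)}\Big).
$$

Finally $0\le g^2-g_{l_1}^2\le4g/n$, so the remainder contributes at most $4\|g\|$. Since $l_1\le c\,\iota$, the claim follows. ∎

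### A.3 Proof of Theorem 1

List the training set as $z_1,\dots,z_n$. Let $\mathcal S'=(z_1',\dots,z_n')$ be an independent copy, with empirical risk $f'$, and let $Z$ be the combined list. Fix $Q$, and put $\delta_Q=\delta e^{-Q}/4$ and $\theta=\theta(Q,\delta_Q)$.

Exchange $z_j$ and $z_j'$ whenever $\varepsilon_j=-1$. This preserves the joint law of the two samples, the set $\mathcal W_Q(Z)$ and the sum $f+f'$. Write $f_\varepsilon,f'_\varepsilon$ for the risks after the exchange.

Condition on $Z$ and apply Lemma 3 to each half. With probability at least $1-2\delta_Q$, throughout $\mathcal W_Q(Z)$,

$$
|f'_\varepsilon-f_\varepsilon|\le\frac{\theta}{\sqrt n}\big(\sqrt f+\sqrt{f'}\big)
\le\theta\sqrt{\frac{2(f+f')}{n}}
\le\theta\sqrt{\frac2n}\Big(\sqrt{f_\varepsilon}+\sqrt{f'_\varepsilon}\Big).
$$

By the equality of laws, with probability at least $1-2\delta_Q$,

$$
\big|\sqrt{f'(w)}-\sqrt{f(w)}\big|\le\theta\sqrt{2/n}\quad\text{for all }w\in\mathcal W_Q(Z). \tag{3}
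$$

For a fixed $w$, independence and boundedness give $\operatorname{Var}f'(w)\le F(w)/n$. Since $|\sqrt{f'}-\sqrt F|\le|f'-F|/\sqrt F$ when $F>0$, we get $\mathbb E(\sqrt{f'}-\sqrt F)^2\le1/n$. This also holds when $F=0$. Hence $|\sqrt{f'}-\sqrt F|\le2/\sqrt n$ with probability at least $\frac34$.

Suppose that, given $\mathcal S$, some $w\in\mathcal W_Q(\mathcal S)$ has $\sqrt{\Gamma(w)}>(\sqrt2\,\theta+2)/\sqrt n$. This $w$ also lies in $\mathcal W_Q(Z)$, so (3) fails with conditional probability at least $\frac34$. Such a $w$ therefore exists with probability at most $\frac83\delta_Q$.

These probabilities sum over $Q\ge1$ to less than $\delta$. Outside this event, for every $Q$ and every $w\in\mathcal W_Q(\mathcal S)$,
$$n\Gamma(w)\le c\big[\iota^3(p+Q)+\log(1/\delta)\big].$$
Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2

Let $\mathcal H_Q(Z)$ consist of the networks in which every $u_j-u_j^0$ is within $\sqrt Q$ of the span of at most $Q$ inputs of $Z$. Fix the double sample $Z$ and either half of it.

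For one unit, the function $(2+\sigma(\langle u_j,x\rangle))/3$ satisfies Assumptions 1 and 2 with one row, $p=0$ and $G=1$. Apply Lemma 3 to each of the $q$ units with failure probability $\delta/q$, and integrate over $\delta$. Together with $\mathbb E|\sum_s\varepsilon_s|\le\sqrt n$, this gives

$$
\mathbb E\sup_{j,\,u_j}\Big|\frac1n\sum_s\varepsilon_s\sigma(\langle u_j,x_s\rangle)\Big|\le c\,\iota^{3/2}\sqrt{Q/n}.
$$

We now peel the layers as in Bartlett and Mendelson (2002). Combinations of a class with $\ell_1$ weight at most $B_l$ have complexity $B_l\,\mathbb E\sup_h|\langle\varepsilon,h\rangle|/n$. This is at most $2B_l\mathfrak R$ when the class contains zero, as it does from the second layer on. By contraction, the activations and the loss do not increase $\mathfrak R$. The loss class of $\mathcal H_Q(Z)$ thus has complexity at most $c\,\Pi\,\iota^{3/2}\sqrt{Q/n}$ on each half.

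It follows that
$$\Phi(\varepsilon)=\sup_{w\in\mathcal H_Q(Z)}\frac1n\sum_s\varepsilon_s\big(f(w;z_s')-f(w;z_s)\big)$$
has mean at most twice this value. By bounded differences, it exceeds its mean by more than $\sqrt{2\log(1/\delta_Q)/n}$ with probability at most $\delta_Q$.

For fixed $w$, Chebyshev's inequality gives $|f'(w)-F(w)|\le1/\sqrt n$ with probability at least $\frac34$. We can now repeat the exchange argument and the union bound of Section A.3. Since $\Pi\ge1$, with probability at least $1-\delta$,

$$
F(w)-f(w)\le c\,\Pi\,\iota^{3/2}\sqrt{Q/n}+c\sqrt{\log(1/\delta)/n}
$$

for all $Q$ and all $w\in\mathcal H_Q(\mathcal S)$. By Lemma 1, applied to each unit, we may take $Q=\lceil S+128\rho\sqrt S+2\xi_0^2\rceil$. ∎

## Appendix B. Proofs for the Divergence Term

### B.1 Proof of (1) and (2)

For an active client, $d_i^t=y_i^{t+1}-y_i^t+(1+\beta)e_i^t$. An inactive client does not change $y_i$. Summing over the active rounds and using $y_i^T=w^T+e_i^T$ proves (2).

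Let $\hat e^t$ and $\hat d^t$ denote averages over $\mathcal N_t$, and let $\bar e^t$ be the average of $e_i^t$ over all clients. The update rules give

$$
w^{t+1}-w^t=\hat d^t-\beta\hat e^t,\qquad
C(\bar e^{t+1}-\bar e^t)=-(C-N)(w^{t+1}-w^t)-N\hat e^t .
$$

Eliminating $\hat e^t$,

$$
\big(N-\beta(C-N)\big)(w^{t+1}-w^t)=N\hat d^t+\beta C(\bar e^{t+1}-\bar e^t).
$$

Summing over $t$, with $\bar e^0=0$, proves (1). If $N=C$, then $\bar e^t=0$ for all $t$. ∎

### B.2 Proof of Theorem 3

Use the $u$-block of (1), whose norms are at most those of the full vectors. By (2) and the triangle inequality,

$$
\rho\le\frac{2|\gamma|}{N}\sum_i\Big(\|e_i^T\|+|1+\beta|\sum_{t:\,i\in\mathcal N_t}\|e_i^t\|\Big).
$$

The event $i\in\mathcal N_t$ has probability $N/C$ and is independent of $e_i^t$. Also $\frac1C\sum_i\mathbb E\|e_i^t\|\le\sqrt{\Delta^t}$. Hence $\mathbb E\rho\le2\Lambda$. Jensen's inequality gives $\mathbb E\|\xi\|^2\le\Xi$.

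By Theorem 1, the variable
$$n\Gamma(w^T)-c\,\iota^3\big(p+r+G\rho\sqrt r+G^2\|\xi\|^2\big)$$
exceeds $c\log(1/\delta)$ with probability at most $\delta$, for every $\delta$. Its mean is therefore at most $c$, which proves the first bound. The bound on $|\mathcal E_G|$ follows from Section 4.1 and the Cauchy–Schwarz inequality.

For networks, restricting (1) to one unit gives an $S$-decomposition with spread at most $\rho$ and residual norm at most $\|\xi\|$. Integrate Theorem 2 over $\delta$ and apply Jensen's inequality. ∎

### B.3 Proof of Theorem 4

The function $\ell$ is $2G$-Lipschitz for $\|\cdot\|_\infty$. So the $u$-block of every stochastic gradient is a combination of training rows with coefficients of $\ell_1$ norm at most $2G$.

Since $\gamma=1$ and $\xi=0$, identity (1) gives $u^T-u^0=\sum_{j=1}^{nq}\alpha_jx_j$, where the $x_j$ are the training rows and $\|\alpha\|_1\le2G\tau$. The vectors $U_j=nq\,\alpha_jx_j$ form a 1-decomposition with spread at most $2\|\alpha\|_1\le4G\tau$. Apply Theorem 1. ∎

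### B.4 Proof of Theorem 5

Put $s=\eta K$ and $g_t=\|\nabla f(w^t)\|$, so that $sbL\le\frac1{32}$. We show by induction that $\|e_i^t\|\le8sbg_t$. This is true at $t=0$.

Assume it at round $t$. Each client starts within $4sbg_t$ of $w^t$. Within distance $6sbg_t$ of $w^t$, its gradient differs from $\nabla f_i(w^t)$ by at most $g_t/5$, and so has norm at most $1.2\,bg_t$. The client therefore stays within that distance for all $K$ steps. It follows that

$$
\|d_i^t\|\le1.2\,sbg_t,\qquad\|w^{t+1}-w^t+s\nabla f(w^t)\|\le sg_t/5 .
$$

Hence $\|e_i^{t+1}\|\le(4+1.2+1.2)\,sbg_t$. Smoothness gives $g_{t+1}\ge(1-1.2\,sL)g_t\ge0.8\,g_t$, which closes the induction.

Let $h_t=f(w^t)-f^\star\le1$. Smoothness also gives

$$
h_{t+1}\le h_t-0.8\,sg_t^2+0.72\,Ls^2g_t^2\le h_t-\tfrac34sg_t^2 .
$$

By the PŁ condition, $h_T\le e^{-3\mu sT/4}$ and $\sqrt{h_t}-\sqrt{h_{t+1}}\ge\frac38\sqrt\mu\,sg_t$. Thus $s\sum_{t<T}g_t\le8/(3\sqrt\mu)$.

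We conclude that $\|w^T-w^0\|\le3.2/\sqrt\mu$ and $\|U_i\|\le3.2\,b/\sqrt\mu$. Hence $\rho\le6.4\,b/\sqrt\mu$, while $\xi=0$. Theorem 1 and $F\le2f+2\Gamma$ finish the proof. ∎

## Appendix C. Proof of the Lower Bound

In the first round, the clients record a majority vote on random labels at a tiny scale. In later rounds, they all amplify the result of that vote.

### C.1 The Loss

Fix an integer $M\ge1$, to be chosen in Section C.4. An example is $z=(J,y)$, uniform on $[M]\times\{\pm1\}^q$. The input layer has columns $u_1,\dots,u_M\in\mathbb R^q$, and $A_zu=u_J$. The scalar $v$ serves as a clock. Training starts at zero. Put

$$
\eta'=\eta/16,\qquad\epsilon=(KT)^{-2},\qquad\nu=1/(\eta'KT).
$$

We will take $T$ large and then $K$ large. The loss is built from the following functions.

- $\phi(a)=\cos^2(\pi a/2)$.
- $\psi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.
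- $g:\mathbb R\to[0,1]$ is a smooth gate, equal to one for $v\le\frac{K-1}{KT}$ and to zero for $v\ge\frac1T$. It satisfies $|g'|\le cKT$ and $|g''|\le c(KT)^2$.
- $h(a;y)=\mathbf 1\{\langle\operatorname{sign}a,y\rangle>0\}$.
- $\chi(a)=\mathbb E\chi_0(a+\zeta)$, where $\chi_0(a)=\min\{1,(8\min_l|a_l|-2)_+\}$. The coordinates of $\zeta$ are independent, with a fixed smooth density $\kappa$ on $[-\frac18,\frac18]$ such that $\int\kappa'^2/\kappa<\infty$.

The function $\chi$ vanishes if some $|a_l|\le\frac18$, and equals one if all $|a_l|\ge\frac12$. It is nondecreasing in each $|a_l|$, and $\partial_l\chi=0$ when $|a_l|\ge\frac12$. Moreover, $\|\nabla\chi\|_1\le8$. Integration by parts gives

$$
\nabla^2\chi(a)[b,b']=-\mathbb E\Big[\langle\nabla\chi_0(a+\zeta),b\rangle\sum_lb'_l\frac{\kappa'(\zeta_l)}{\kappa(\zeta_l)}\Big].
$$

The summands are independent and centered, so $\|\nabla^2\chi\|\le c$ for every $q$. The product $\chi h$ obeys the same derivative bounds, because $\chi$ vanishes near the discontinuities of $h$.

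Set $\ell=\frac12+\frac1{16}\ell_0$, where

$$
\begin{aligned}
\ell_0(a,v;y)={}&\frac1q\sum_{l=1}^q\Big[\phi(a_l)+g(v)\,\psi(a_l/\epsilon)\Big(1-\phi(a_l)-\epsilon^2\big(y_l+\tfrac1{2n}\big)a_l\Big)\Big]\\
&-\chi(a)h(a;y)-\nu\,v\,\psi(v).
\end{aligned}
$$

The expression multiplying $g(v)$ has size $\mathcal O(\epsilon^2)$, first derivative $\mathcal O(\epsilon)$ and second derivative $\mathcal O(1)$. For large $K$ we therefore have $\ell\in[\frac14,\frac34]$, $\|\nabla\ell\|_1\le c$ and $\|\nabla^2\ell\|\le c$. This gives the regularity in part 1 of Theorem 6, with $\mathcal V=[0,1]$ and $B=\sqrt{qM}$.

### C.2 The Trajectory

The derivative $g'$ vanishes at every multiple of $1/(KT)$. Hence every client has $v=s/(KT)$ after $s$ steps in total. The gate equals one throughout the first round and zero afterwards.

*First round.* While all $|a_l|\le\epsilon$, the bracket in $\ell_0$ equals $1-\epsilon^2(y_l+\frac1{2n})a_l$, and $\chi$ vanishes. No coordinate moves by more than $2K\eta'\epsilon^2\le\epsilon$, so

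$$
u^1_{jl}=\frac{K\eta'\epsilon^2}{qn}\sum_{(J,y)\in\mathcal S:\,J=j}\Big(y_l+\frac1{2n}\Big).
$$

If column $j$ occurs in the sample, this sum has absolute value at least $1/(2n)$. Its sign $s_{jl}$ is the majority label, with ties resolved as $+1$. Columns that do not occur stay at zero forever.

*Later rounds.* A client with no example in column $j$ leaves that column unchanged. For any other client, a step preserves the sign of each coordinate and changes its magnitude $x\in(0,1)$ to

$$
x^+=x+\eta'\,\frac{m}{S}\,\frac{\pi}{2q}\sin(\pi x)+\omega,\qquad0\le\omega\le8\eta'\,\mathbf 1\{x<\tfrac12\}.
$$

Here $1\le m\le S$ counts the client's examples in the column. Since $\eta'\le\frac1{32}$,

$$
x+\frac{\eta'}{qS}\min\{x,1-x\}\le x^+<1 .
$$

In particular, all iterates stay in $\mathcal W$. The starting magnitude is at least $|u^1_{jl}|$, which is only polynomially small in $K$. The local endpoint therefore tends to $s_j$ as $K\to\infty$.

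Let $\alpha_j$ be the fraction of clients that hold column $j$. For fixed $T$ and $K\to\infty$, every occurring column satisfies

$$
u_j^t\to\big(1-(1-\alpha_j)^{t-1}\big)s_j\qquad(1\le t\le T).
$$

The sample space is finite, so expectations converge as well. Thus $\Delta^1\to0$ and, for $1\le t<T$,

$$
\Delta^{t+1}\to qMa_t,\qquad a_t:=\mathbb E\big[\alpha_1(1-\alpha_1)^{2t-1}\big]. \tag{4}
$$

### C.3 The Generalization Error

Let $K\to\infty$ and then $T\to\infty$. Every occurring column tends to $s_j$, where $\phi=0$ and $\chi=1$. The clock term is the same for all examples, and we omit it.

Since $q$ is odd, a fresh example has mean $\ell_0=-\frac12$ in an occurring column. In any other column it has $\ell_0=1$. For a fixed training example $(J,y)$, it follows that

$$
16\lim\mathcal E_G\ge\Pr\big(\langle s_J,y\rangle>0\big)-\tfrac12 .
$$

Condition on the number $m$ of training examples in column $J$. The label $y_l$ decides the vote exactly when the other $m-1$ labels sum to $0$ or $-1$. By the central binomial estimate, this has probability at least $1/\sqrt{2m}$. So the $q$ events $\{y_l=s_{Jl}\}$ are independent, each with probability $\frac12+\vartheta$ for some $\vartheta\ge1/\sqrt{8m}$.

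The probability that a majority of these events occur is increasing in $\vartheta$, with derivative

$$
q\binom{q-1}{(q-1)/2}\Big(\frac14-\vartheta^2\Big)^{(q-1)/2}\ge c'\sqrt q\qquad\text{for }0\le\vartheta\le\frac1{2\sqrt q}.
$$

It therefore exceeds $\frac12$ by at least $c'\min\{1,\sqrt{q/m}\}$. By Markov's inequality, $m\le2(1+n/M)$ with probability at least $\frac12$. Hence

$$
\lim_{T\to\infty}\lim_{K\to\infty}\mathcal E_G\ge c'\min\big\{1,\sqrt{qM/n}\big\}. \tag{5}
$$

### C.4 Proof of Theorem 6

The count $C\alpha_1$ is binomial with $C$ trials and success probability $\alpha=1-(1-1/M)^S$. By (4), the limiting accumulated divergence is at most $\Sigma:=\sqrt{qM}\sum_{t\ge1}\sqrt{a_t}$ for every $T$.

*Case $\Lambda_0\ge40\sqrt r$.* Take $M=\lfloor\Lambda_0\sqrt{S/q}/40\rfloor$. Then $M\ge S$, so $\alpha\ge S/(2M)$. The binomial generating function gives

$$
a_t\le\mathbb E[\alpha_1e^{-t\alpha_1}]
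=\alpha e^{-t/C}\big(1-\alpha+\alpha e^{-t/C}\big)^{C-1}
\le\alpha\exp\Big(-\frac tC-\frac{\alpha\min\{t,C\}}4\Big).
$$

Splitting the sum at $t=C$,

$$
\sum_{t\ge1}\sqrt{a_t}\le\sqrt\alpha\Big(\frac8\alpha+2Ce^{-\alpha C/8}\Big)\le\frac{14}{\sqrt\alpha}.
$$

Thus $\Sigma\le20M\sqrt{q/S}\le\Lambda_0/2$. Also $qM\ge\Lambda_0\sqrt r/80\ge(r+\Lambda_0\sqrt r)/160$.

*Case $\Lambda_0<40\sqrt r$.* Take $M=\lfloor S/\lambda\rfloor\ge1$. Then $qM\ge r/(2\lambda)\ge(r+\Lambda_0\sqrt r)/(82\lambda)$.

If $\lambda=S$, then $M=1$ and every client holds the only column, so $\Sigma=0$. Otherwise, only the outcomes with $1/C\le\alpha_1<1$ contribute to $a_t$. Hence

$$
a_t\le\Pr(\alpha_1<1)\,e^{-t/C}\le Ce^{-\lambda}e^{-t/C},
\qquad
\Sigma\le2\sqrt{rC^3}\,e^{-\lambda/2}\le\Lambda_0/2 .
$$

In both cases $B=\sqrt{qM}\le\sqrt r+\Lambda_0$. Choose $T$ large enough that the inner limit in (5) is at least half of its stated bound. Then choose $K$ large enough that $\mathcal E_G$ is at least a quarter of that bound and $\sum_{t=1}^T\sqrt{\Delta^t}\le\Lambda_0$. This proves all three parts. ∎
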